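# Transforming Curves into Points: The Continuous Fréchet Distance in the Plane Has Near-Linear Euclidean Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding into Euclidean space makes the tools for point sets available for other objects. We study such embeddings for polygonal curves with at most $m$ vertices in $\mathbb R^d$ under the continuous Fréchet distance, with no assumption on edge lengths.

We determine the optimal distortion up to logarithmic factors in every dimension $d\ge2$. A single map embeds all these curves into Hilbert space with distortion $m\log^{O(1)}m$, independently of $d$. Already in the plane, every embedding into Hilbert space or $L_1$ has distortion at least $m-3$.

The same bounds hold for the approximation factor of locality-sensitive hashing and of sketching. Below the factor $m-3$, no sketch size that depends only on $m$ suffices. This separates the continuous from the discrete Fréchet distance.

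# 1 Introduction

Most algorithms for geometric data are designed for points in Euclidean space, but trajectories and many other measurements are curves. Before constructing coresets for curves, Rohde [18] asks whether one could turn the curves into points and reuse the existing techniques. He shows that there is no isometry into the ambient space. His closing discussion suggests that curves with $m$ vertices may have kissing number at most $\psi_d^m$, where $\psi_d$ is the kissing number of $\mathbb R^d$. He adds that an isometry into a Euclidean space of higher dimension might then exist.

**Motivation for studying distortion.** Neither suggestion holds: the kissing number is infinite for $m\ge4$, and no finite dimension suffices (Proposition 9). So we allow infinitely many dimensions and a multiplicative error, and ask how large the error must be. In the setting of [18] the curves are far more numerous than their vertices. The bound should therefore not depend on the number of curves. It should not depend on the edge lengths either, since long edges are what defeats the center coreset of [18].

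**The objects under investigation.** Let $\Delta_m^d$ be the space of polygonal curves $\tau\colon[0,1]\to\mathbb R^d$ with at most $m$ vertices, with the distance
$$d_F(\tau,\sigma)=\inf_{f,g}\max_{s}|\tau(f(s))-\sigma(g(s))|.$$
Here $f,g$ range over the continuous non-decreasing surjections of $[0,1]$. Curves at distance zero are identified. A map $\Phi$ into a normed space has *distortion* at most $D$ if, after scaling,
$$d_F(\tau,\sigma)\le\|\Phi(\tau)-\Phi(\sigma)\|\le D\,d_F(\tau,\sigma)\qquad\text{for all }\tau,\sigma.$$

**On constants and running times.** Throughout, $m\ge4$, $n=2m$, and $C$ denotes an absolute constant. We write $a\lesssim b$ for $a\le C(d\log n)^C\,b$. The dependence on $d$ is removed at the end. Our results concern the existence of embeddings and sketches, and we claim no running times.

## 1.1 Main Results

The first result is an embedding of the whole space. In particular, the image of a curve does not depend on the other curves in a data set.

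**Theorem 1.** *For all $m$ and $d$, the space $\Delta_m^d$ embeds into $\ell_2$ with distortion at most $Cm\log^Cm$.*

By the Johnson–Lindenstrauss lemma, any $N$ curves can then be placed in $\mathbb R^{O(\log N)}$ with twice this distortion. The second result shows that only the logarithmic factor can be improved.

**Theorem 2.** *Let $d\ge2$. Every embedding of $\Delta_m^d$ into a Hilbert space or into $L_1$ has distortion at least $m-3$. Every embedding into a uniformly convex Banach space has distortion at least $(m-3)/2$.*

Since $\ell_2$ is isometric to a subspace of $L_p$, the optimal distortion into $L_p$ is $m$ up to logarithmic factors, for every $1\le p<\infty$.

The third result concerns a single distance threshold. A *hashing scheme* is a random pair $(h_1,h_2)$ of maps from $\Delta_m^d$ to a countable set. It accepts $(\tau,\sigma)$ if $h_1(\tau)=h_2(\sigma)$. In a *sketching scheme* the set is finite, of any size, and acceptance is an arbitrary function of the two values and the shared randomness.

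A scheme has *factor $c$ at radius $r$* if, for some $p_1>p_2$, it accepts with probability at least $p_1$ when $d_F\le r$ and at most $p_2$ when $d_F>cr$.

**Theorem 3.** *Let $r>0$.*

*(a) For every $d$ there are a hashing scheme and a sketching scheme with $O(1)$ bits that have factor $Cm\log^Cm$, with $p_1=2/3$ and $p_2=1/3$.*

*(b) For $d\ge2$, every hashing or sketching scheme has factor at least $m-3$.*

## 1.2 Related Work

The closest works are those of Driemel and Silvestri [13] and of Driemel and Psarros [12]. The first hashes curves under the *discrete* Fréchet distance. In fixed dimension it achieves factor $O(m)$ with constant collision probability, and a constant factor with collision probability $2^{-O(m)}$. The second achieves factor $O(m)$ for the continuous distance on the line. It also discusses the difficulty of avoiding a dependence on arc length. Theorem 3 avoids this dependence in all dimensions, and it shows that the constant-factor scheme of [13] has no continuous analogue in the plane.

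Both [13] and Driemel and Krivošija [10] point out the lack of embeddings of the Fréchet distance into $\ell_p$. Bourgain's theorem [3] gives distortion $O(\log N)$ for $N$ curves. Driemel, Krivošija and Sohler [11] show that the doubling dimension is infinite even at bounded complexity, so results on doubling spaces do not apply. Conradi, Driemel and Kolbe [5] approximate the space by doubling subspaces whose dimension depends on edge lengths.

Psarros and Rohde [17], and Ebbens, Lu and Munteanu [14], reduce the ambient dimension of curves by random projections. Their images are again curves under the Fréchet distance. We use the subspace argument of [14] to remove the dependence on $d$.

Our lower bound finds Kalton's interlaced graphs among planar curves. The argument with iterated weak limits is his [16]. The upper bound borrows the play operator from the theory of hysteresis [4], the measurement of flatness at all locations and scales from Jones [15], and the summation of one map per scale from Assouad [2]. That a significant corner forces a vertex of every nearby curve is familiar from the signatures of [11].

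# 2 Preliminaries

## 2.1 Curves

We write $\tau[a,b]$ or $\tau[J]$ for a subcurve. The *chord* of a curve is the segment from its first to its last point.

Optimal matchings of polygonal curves exist [1]. Subdividing at the vertices of both curves gives any $\tau,\tau'\in\Delta_m^d$ a *common parametrization*: both are affine between the same $n$ instants, and $|\tau(s)-\tau'(s)|\le d_F(\tau,\tau')$ for all $s$. All constructions below commute with reparametrization, so they are well defined on $\Delta_n^d$.

**Definition 4 (bend).** The bend of a curve is
$$\beta(\tau)=\max_{p\le q\le r}\operatorname{dist}\big(\tau(q),\overline{\tau(p)\tau(r)}\big).$$

The next facts are close to the lemmas on spines in [9].

**Proposition 5.**

*(a) The bend is at most the diameter and does not increase on passing to a subcurve. Moreover $|\beta(\tau)-\beta(\sigma)|\le2d_F(\tau,\sigma)$.*

*(b) A curve $\tau$ has Fréchet distance at most $2\beta(\tau)$ from its chord.*

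*(c) Let $V$ have two edges, with lengths $\ell_1,\ell_2$ and unit directions $u_1,u_2$. Put $\theta=|u_2-u_1|$. Then $\beta(V)$ is the distance from the apex to the chord. It is at most $\theta\min(\ell_1,\ell_2)$, and it equals $\theta\ell/2$ if $\ell_1=\ell_2=\ell$.*

*Proof.* Part (a) follows from the definition.

For (b), let $\pi(s)$ be the point of the chord nearest to $\tau(s)$. If $q\le r$, then $\tau(q)$ is within $\beta(\tau)$ of $\overline{\tau(0)\tau(r)}$. So $\pi(q)$ is at most $\beta(\tau)$ ahead of $\pi(r)$. Match $\tau(s)$ to the running maximum of $\pi$.

For (c), convexity shows that the middle point of a triple may be taken at the apex. A segment from the apex to the chord crosses every segment that joins the two edges, so the outer points may be taken at the ends. The chord contains the point at offset $\frac{\ell_1\ell_2}{\ell_1+\ell_2}(u_2-u_1)$ from the apex, and this is the nearest point when $\ell_1=\ell_2$. ∎

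**Definition 6 (simplification errors).** For $2\le j\le n$ let $\rho_j(\tau)=\min_{\sigma\in\Delta_j^d}d_F(\tau,\sigma)$. Let $N_\tau(a,b)$ be the number of $j$ with $a<\rho_j(\tau)\le b$.

Each $\rho_j$ is 1-Lipschitz, and $\rho_j(\tau)$ is non-increasing in $j$.

**Proposition 7.** *Let $\tau\in\Delta_n^d$, $\beta(\tau[J])\le b$ and $0<\eta\le b$. Then $\tau[J]$ is within distance $\eta$ of a curve with at most $N_\tau(\eta,3b)+3$ edges.*

*Proof.* Let $\sigma$ be within $\eta$ of $\tau$ and have the least possible number $j\ge2$ of vertices. Suppose the part matched to $J$ has $r$ inner vertices. Replacing this part by its chord gives a curve with at most $j-r+2$ vertices within $2b+\eta\le3b$ of $\tau$. Hence $\eta<\rho_i(\tau)\le3b$ for $j-r+2\le i<j$. This gives $r-2\le N_\tau(\eta,3b)$. ∎

## 2.2 Probability Theory

The *Hellinger distance* of two distributions with densities $q,q'$ is $\|\sqrt q-\sqrt{q'}\|_2$. It is a Hilbert space distance, and it has the following standard properties.

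**Proposition 8.**

*(a) Applying the same measurable map to two random variables does not increase their Hellinger distance. Its square is subadditive over independent components.*

*(b) Standard Gaussians centered at $a$ and $b$ have Hellinger distance at most $|a-b|/2$.*

*(c) Poisson processes with integrable intensities $\alpha,\alpha'$ have Hellinger distance at most $\|\sqrt\alpha-\sqrt{\alpha'}\|_2$.*

For (b) and (c), note that the squared distance is $2-2\int\sqrt{qq'}$. The integral equals $\exp(-|a-b|^2/8)$ and $\exp(-\frac12\|\sqrt\alpha-\sqrt{\alpha'}\|_2^2)$, respectively.

# 3 Embeddings of the Fréchet Space

We begin with the obstructions. We then represent a curve at one scale by the distribution of a random approximating curve. Finally we combine the scales.

## 3.1 Why Sublinear Distortion Fails

The first obstruction is essentially the example behind the infinite doubling dimension in [11].

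**Proposition 9.** *The space $\Delta_4^1$ contains arbitrarily many curves with all pairwise distances equal to $1$. Hence $\Delta_m^d$ has infinite kissing number, and it has no embedding of finite distortion into a finite-dimensional normed space.*

*Proof.* For $1\le i\le N$ let $\tau_i$ have vertices $0,\,3i+2,\,3i,\,3N+3$. Let $j\neq i$. While $\tau_i$ zigzags in $[3i,3i+2]$, the curve $\tau_j$ can wait at $3i+1$, and vice versa. So $d_F(\tau_i,\tau_j)\le1$. A smaller distance would force $\tau_j$ to cross $3i+1$ downwards, which it never does. The last claim holds because bounded sets in finite dimension are totally bounded. ∎

The second obstruction needs the plane, and it persists in infinite dimension.

*Proof of Theorem 2.* Put $k=m-2$. For a set $a=\{a_1<\dots<a_k\}$ of positive integers and an integer $L>a_k$, let $\tau_a^L$ have the vertices
$$(0,0),\ (ka_1,1),\ (ka_2,2),\ \dots,\ (ka_k,k),\ (kL,k+1).$$
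For fixed $L$ these curves are graphs of increasing functions on the same interval. Any two are within distance $k+1$. We use two kinds of pairs.

- **Interlaced pairs**, where $a_1<b_1<a_2<\dots<a_k<b_k$. The two functions differ by at most $1$ at every breakpoint. So $d_F(\tau_a^L,\tau_b^L)\le1$.
- **Separated pairs**, where $a_k<b_1$. Every point of $\tau_b^L$ has height at most $1$ or lies at least $k$ to the right of $(ka_k,k)$. So $d_F(\tau_a^L,\tau_b^L)\ge k-1$.

All limits below are taken along a fixed free ultrafilter on $\mathbb N$. For bounded real functions of $(a,b)$ put
$$\lim_{\rm int}=\lim_{a_1}\lim_{b_1}\cdots\lim_{a_k}\lim_{b_k},\qquad \lim_{\rm sep}=\lim_{a_1}\cdots\lim_{a_k}\lim_{b_1}\cdots\lim_{b_k}.$$
The first depends only on interlaced pairs and the second only on separated pairs. They agree on functions of $a$ alone and on functions of $b$ alone.

Let $F$ and $G$ be bounded maps from $k$-sets to a reflexive space and to its dual. Let $\bar F=\lim_{a_1}\cdots\lim_{a_k}F(a)$ in the weak topology, and define $\bar G$ likewise. Each single limit affects only one factor of $\langle G(a),F(b)\rangle$. Evaluating from the inside out gives
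$$\lim_{\rm int}\langle G(a),F(b)\rangle=\langle\bar G,\bar F\rangle=\lim_{\rm sep}\langle G(a),F(b)\rangle.\tag{I}$$

Now let $\Phi$ embed $\Delta_m^d$ into $X$ with distortion $D$. Regard
$$F(a)=\big(\Phi(\tau_a^L)-\Phi(\tau_{\{1,\dots,k\}}^L)\big)_L$$
as an element of the ultrapower of $X$. Then $F$ is bounded. Also, $\|F(a)-F(b)\|$ is at most $D$ on interlaced pairs and at least $k-1$ on separated pairs.

If $X$ is a Hilbert space, so is its ultrapower. Expanding the square and using (I) gives
$$(k-1)^2\le\lim_{\rm sep}\|F(a)-F(b)\|^2=\lim_{\rm int}\|F(a)-F(b)\|^2\le D^2.$$
Distances in $L_1$ are squared Hilbert distances, so the same identity gives $D\ge k-1$ for $X=L_1$.

If $X$ is uniformly convex, its ultrapower is reflexive. Let $G(a)$ be a norming functional for $F(a)-\bar F$. By (I),
$$\lim_{a_1}\cdots\lim_{a_k}\|F(a)-\bar F\|=\lim_{\rm int}\langle G(a),F(a)-F(b)\rangle\le D.$$
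The triangle inequality through $\bar F$ now gives $k-1\le2D$. ∎

## 3.2 An Embedding for One Scale

In this section the scale is $1$. We sample random points of a curve $\tau\in\Delta_n^d$, perturb them, and keep only their order. The sample has to capture every bend, but it must not grow with the edge lengths.

### 3.2.1 A Stable Clock

Arc length is too sensitive to serve as a parameter, because many tiny wiggles change it substantially. We replace it by a clock that ignores them.

**Definition 10 (follower and clock).** Let $x\colon[0,1]\to\mathbb R$ be continuous and piecewise monotone. Its *follower with slack $h$* is the function $y$ with $y(0)=x(0)$ and
$$y(s)=\operatorname{median}\{x(s)-h,\ y(a),\ x(s)+h\}$$
whenever $x$ is monotone on $[a,s]$. Thus $y$ rises only when $x=y+h$ and falls only when $x=y-h$.

Let $p=\lceil\log_2n\rceil$ and $h_i=1-i/(2p)$ for $0\le i\le p$. For an interval $I$, let $V_i(I)$ be the total variation on $I$ of the followers with slack $h_i$, summed over the $d$ coordinates of $\tau$. The *clock* is
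$$c(I)=\sum_{i=0}^p2^{-i}V_i(I),\qquad c(s)=c([0,s]).$$
Let $z(s)\in\mathbb R^d$ be the vector of the followers with slack $1$.

Objects that belong to a second curve $\tau'$ carry a prime. We call $\tau,\tau'$ *$\delta$-close* if they are affine between the same $n$ instants and $|\tau(s)-\tau'(s)|\le\delta$ for all $s$.

**Proposition 11.**

*(a) We have $|\tau(s)-z(s)|\le\sqrt d$ and $|z(s_1)-z(s_2)|\le|c(s_1)-c(s_2)|$.*

*(b) A piece of an edge of length $\ell$ takes clock time at most $2\sqrt d\,\ell$.*

*(c) Let $\tau,\tau'$ be $\delta$-close with $\delta\le1/(4p)$. Then $|z(s)-z'(s)|\le\sqrt d\,\delta$, and every interval $I$ satisfies*
$$|c(I)-c'(I)|\le\delta\,(8d+16p\,c(I)).$$

*Proof.* Part (a) is immediate. On an edge each follower is monotone and moves no more than its coordinate, which gives (b).

The median is 1-Lipschitz for the maximum norm. By induction over the edges, corresponding followers of $\tau$ and $\tau'$ therefore differ by at most $\delta$.

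Fix a coordinate $x$ of $\tau$ and a level $i$. Suppose the two followers change direction $R$ and $R'$ times in $I$. Cutting $I$ at these changes shows that their variations differ by at most $2\delta(R+R'+1)$.

At each change of direction, a follower pauses while its input moves by $2h_i$. During this pause $x$ moves by at least $2h_i-2\delta$. If $i<p$, the follower of $x$ with slack $h_{i+1}$ must then move by at least $1/p-2\delta\ge1/(2p)$. The pauses of one follower are disjoint. So $R$ and $R'$ are each at most $2p$ times the variation at level $i+1$. For $i=p$ we use $R,R'\le n\le2^p$. Summing over coordinates and levels gives (c). ∎

### 3.2.2 A Sampling Construction

Fix
$$E=101+\sqrt d,\qquad H=1000E,\qquad M=200H.$$
We use two weights, which depend on a position $s$ and a width $w\ge1$. The first is positive where no straight subcurve of width $w$ passes through $s$. The second detects a single corner at the width where it becomes visible.

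**Definition 12 (weights).** Let $\mathcal V_w$ be the set of curves with two edges, both of length $w$, and with bend in $[H,2H]$. Put
$$\omega(s,w)=\min\Big\{\tfrac14,\ \inf_{a\le s\le b}\Big[\beta(\tau[a,b])+\big(w-|\tau(a)-\tau(b)|\big)_++\big(M-|\tau(a)-z(s)|\big)_++\big(M-|\tau(b)-z(s)|\big)_+\Big]\Big\},$$
$$\kappa(s,w)=\Big(1-\inf_{a\le s\le b,\ V\in\mathcal V_w}\Big[\big(d_F(\tau[a,b],V)-100\big)_++\big(|z(s)-\operatorname{apex}V|-w/8\big)_+\Big]\Big)_+.$$

We call $[a,b]$ a *window*. For $w<H$ the set $\mathcal V_w$ is empty and $\kappa=0$.

Let $T=c(1)$ and $U=[-1,T+1]$. A time $u\in[0,T]$ stands for any $s$ with $c(s)=u$. Times $u<0$ stand for $s=0$, and times $u>T$ for $s=1$. We equip $U\times[1,\infty)$ with the measure $d\mu=du\,dw/w^2$.

**Proposition 13.**

*(a) The weights are well-defined 2-Lipschitz functions of $u$.*

*(b) For $\delta$-close curves, the weights at the same $(s,w)$ differ by at most $8\sqrt d\,\delta$.*

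*(c) The set where $\omega>0$ or $\kappa>0$ has measure $\mu\lesssim n$.*

*Proof.* (a) A window that witnesses $\omega<1/4$ or $\kappa>0$ has both ends farther than $1+\sqrt d$ from $z(s)$. By Proposition 11(a), it contains every $s_1$ with $|c(s_1)-c(s)|\le1$. Replacing $s$ by $s_1$ changes the bracket by at most $2|z(s)-z(s_1)|$.

(b) Compare the brackets term by term.

(c) Consider $\omega$ on an edge of length $\ell$. If $\tau(s)$ is at least $M+\sqrt d$ from both ends, the edge itself shows that $\omega(s,w)=0$ for $w\le\ell$. These positions contribute measure at most $2\sqrt d\,\ell\cdot\ell^{-1}$. The other positions of the edge take clock time $\lesssim1$. The two ends of $U$ contribute at most $2$.

Now suppose $\kappa(s,w)>0$, witnessed by $[a,b]$ and $V$. Then $s$ is matched to a point within $w/4$ of the apex. The part of $V$ within $w/4$ of the apex has bend at least $H/4$, so the part of $\tau$ matched to it is not straight. It therefore contains an end $v$ of the edge through $s$. We charge $(s,w)$ to the instant $v$. The triangle inequality gives three facts:

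- $|\tau(s)-\tau(v)|\le w$;
- all of $\tau[a,b]$ is within $2w$ of $\tau(v)$;
- both ends of $\tau[a,b]$ are at least $w/2$ from $\tau(v)$.

Suppose $v$ is charged at widths $w$ and $\hat w>100w$. By the last two facts, the small window lies inside the large one. So it is matched to a piece of diameter at most $5w$ of a curve in $\mathcal V_{\hat w}$. By Proposition 5(c), this piece has bend at most $5w\cdot4H/\hat w\le H/5$. The small window then has bend at most $H/5+2E$. But its bend is at least $H-2E$, a contradiction.

Thus the widths charged to $v$ lie within a factor $100$ of each other. At width $w$ the charged positions take clock time at most $4\sqrt d\,w$. Each instant is therefore charged measure at most $4\sqrt d\ln100$. ∎

The construction has an integer parameter $k\ge1$, which sets its sensitivity to small bends. Put
$$\eta=\eta_k=\frac1{1000k},\qquad\psi=\sqrt{\omega+\eta}-\sqrt\eta,\qquad g(u)=\int_1^\infty\big(\psi(u,w)^2+\kappa(u,w)^2\big)\frac{dw}{w^2}.$$
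Then $\psi$ is a $C\sqrt k$-Lipschitz function of $\omega$, and
$$\psi^2\le\omega\le2\psi^2+\eta.\tag{II}$$
By Proposition 13(c), $\int_Ug\le G$ for a number $G\lesssim n$ that depends only on $n$ and $d$. We take $G\ge2$ and put $\Lambda=C\log G$ with $C$ large.

> **Algorithm 1: Sample a curve.** Input: $\tau$ and $k$.
> 1. Draw a Poisson process $u_1<\dots<u_N$ on $U$ with intensity $\Lambda g$.
> 2. Form the sequence of the values of $z$ at the clock times $0,u_1,\dots,u_N,T$.
> 3. Add an independent standard Gaussian vector to each entry.
> 4. Return the resulting vertex sequence $Y$.

The output has a density $q_\tau$ with respect to Lebesgue measure on $\bigsqcup_{i\ge2}(\mathbb R^d)^i$. We also regard $Y$ as a polygonal curve.

#### Correctness Analysis of Algorithm 1

**Theorem 14.** *There is a number $A$ with $1\le A\lesssim1$ and the following property. If $N_\tau(\eta_k,15H)+3\le k$, or if $\tau$ has length at most $e^k$, then $d_F(\tau,Y)\le A$ with probability at least $0.99$.*

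*Proof.* Call the integral of $g$ over an interval of clock times its *mass*. Lemma 15 below shows that every subcurve of bend $5H$ has mass at least $1/1000$.

Cut $U$ into at most $3000G$ intervals of mass $1/3000$ and a remainder. With probability at least $0.999$, each of these intervals has a sampled time in its interior. Then so does every interval of mass at least $1/1000$.

The bend of a subcurve depends continuously on its ends. So the sampled times cut $\tau$ into subcurves of bend less than $5H$. By Propositions 5(b) and 11(a), the curve in step 2 is within $10H+\sqrt d$ of $\tau$.

With probability at least $0.998$, we have $N\le1000\Lambda G$ and all noise vectors have length at most $\sqrt d+C\sqrt{\log(\Lambda G)}$. ∎

**A deferred lemma.**

**Lemma 15.** *Under either hypothesis of Theorem 14, every subcurve $\tau[J]$ of bend $5H$ has mass at least $1/1000$.*

*Proof.* Suppose the mass is smaller. We show that $\tau[J]$ is close to a single corner, which $\kappa$ then detects.

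Under the first hypothesis, Proposition 7 gives a curve $\sigma$ with at most $k$ edges within $\eta$ of $\tau[J]$. Under the second, take $\sigma=\tau[J]$. Parametrize both curves on $J$ so that they are pointwise within $\eta$. Note that $\beta(\sigma)\le10H$.

**1. Short pieces are straight.** Let $J_1\subseteq J$ be an interval such that $\tau[J_1]$ has diameter in $[5H,160H]$. It takes clock time at least $1$. By (II) and the bound on the mass, $\omega(s,w)<1/4$ for some $s\in J_1$ and some $w$. A witnessing window has both ends farther than $M-1$ from $z(s)$, so it contains $J_1$. Hence $\beta(\tau[J_1])<1/4$.

Let $X$ be the length of the chord of $\sigma$. If $X<80H$, this argument would apply to $J$ itself, which is impossible. So $X\ge80H$.

**2. The curve as a function.** Project $\sigma$ onto the line through its chord, with coordinate $0$ at the start and $X$ at the end. For $0\le x<X$ let $s(x)$ be the first parameter that projects to $x$, and let $s(X)$ be the end of $J$. Put $f(x)=\sigma(s(x))$. By the bend of $[x_1,x_2]$ we mean $\beta(\sigma[s(x_1),s(x_2)])$.

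All of $\sigma$ is within $10H$ of the line. So if $x_2-x_1\ge20H$, the affine interpolant of $f$ at $x_1,x_2$ has speed at most $\sqrt2$. This has two consequences.

- If $[x_1,x_2]$ has bend $b$, then $f$ is within $(1+\sqrt2)b\le3b$ of the interpolant on $[x_1,x_2]$.
- If $w=x_2-x_1\ge60H$, then $\tau[s(x_1),s(x_2)]$ has diameter at most $\sqrt2w+20H+2\eta\le2w-1$.

**3. Peeling from both ends.** Start with $I_0=[0,X]$. While the current interval $I_i$ has length $w_i\ge80H$, consider its first three eighths and its last three eighths. Select the part with the smaller bend, and call this bend $b_i$. Obtain $I_{i+1}$ by deleting the quarter of $I_i$ at the selected end.

At most $5k$ steps have $b_i>0$. Under the second hypothesis there are at most $\log_{4/3}X\le5k$ steps in total. Under the first, $b_i>0$ means that both parts contain an inner vertex of $\sigma$. Five steps later the interval is shorter than $w_i/4$, so it has lost one of these vertices. Hence each residue class modulo $5$ contains at most $k$ such steps.

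Let $s$ lie in the parameter interval of the middle quarter of $I_i$, and let $2w_i\le w<8w_i/3$. A window that witnesses $\omega(s,w)<1/4$ has its ends more than $2w_i-1$ apart. By step 2 it extends beyond $I_i$, so it contains one of the two parts. Therefore
$$\omega(s,w)\ge\min\{1/4,b_i\}-2\eta.$$
These positions take clock time at least $w_i/4-2\eta-2\sqrt d\ge w_i/5$. So the inequality holds on a set of measure at least $\frac{w_i}5\cdot\frac1{8w_i}=\frac1{40}$. The ranges of $w$ are disjoint for different $i$. By (II),
$$\sum_i\min\{1/4,b_i\}\le\frac{80}{1000}+3\eta\cdot5k<\frac18.$$
Hence $\sum_ib_i<1/8$.

**4. Approximation by one corner.** The final interval has length in $[60H,80H)$. By steps 1 and 2, its bend is at most $3/8$. Count all of it as one more part selected at the left end, and let $x^*$ be its right end. The bends of all selected parts now sum to at most $1/2$. The left parts cover $[0,x^*]$. The right parts cover $[x^*,X]$, unless this is a single point.

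Consider consecutive left parts, from steps $i<j$. Both contain the first eighth of $I_j$, and there their interpolants differ by at most $3(b_i+b_j)$. An affine function grows by a factor of at most $15$ under extrapolation from the first eighth to the whole interval. So the interpolants differ by at most $45(b_i+b_j)$ on $I_j$.

The intervals $I_j$ are nested, so these errors add up. It follows that $f$ is within $47$ of one affine function on $[0,x^*]$. The same holds on $[x^*,X]$.

Let $V$ have the vertices $f(0),f(x^*),f(X)$, at the parameters $0,x^*,X$. Then $f$ is pointwise within $94$ of $V$. The ends of the intervals $I_i$ cut $\sigma$ into pieces of bend at most $3/8$. By Proposition 5(b), $d_F(\tau[J],V)\le94+3/4+\eta\le100$.

**5. The corner has mass.** We have $\beta(V)\ge4H$. With $\theta$ as in Proposition 5(c), put $W=2H/\theta\ge H$. Both edges of $V$ have length at least $2W$. For $w\in[W,2W]$, the part of $V$ within $w$ of the apex belongs to $\mathcal V_w$.

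So $\kappa(s,w)=1$ for these $w$ and every $s$ matched to a point within $W/16$ of the apex. These positions take clock time at least $W/16-2E\ge W/20$. The mass of $\tau[J]$ is therefore at least $\frac W{20}\cdot\frac1{2W}=\frac1{40}$, a contradiction. ∎

#### Stability Analysis of Algorithm 1

**Theorem 16.** *There is $\delta_0=\delta_0(n,d)>0$ such that, for every $k$, all $\delta$-close curves with $\delta\le\delta_0$ satisfy*
$$\|\sqrt{q_\tau}-\sqrt{q_{\tau'}}\|_2\lesssim\sqrt{nk}\,\delta.$$

*Proof.* We first align the two clocks. Cut $U$ into blocks of length in $[1,2]$, and write the inner cut points as $c(s_j)$. Let $\Theta\colon U\to U'$ be affine on each block, send ends to ends, and send $c(s_j)$ to $c'(s_j)$.

By Proposition 11(c), its slope satisfies $|\dot\Theta-1|\lesssim\delta$. We choose $\delta_0\le1/(4p)$ so small that the slope lies in $[1/2,2]$. Apply the same proposition inside a block. It shows that if $u$ stands for $s$, then $\Theta(u)$, clipped to $[0,T']$, differs from $c'(s)$ by $\lesssim\delta$. Regarding $z$ as a function of clock time, Propositions 11 and 13 give
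$$|z(u)-z'(\Theta u)|\lesssim\delta,\qquad|\kappa(u,w)-\kappa'(\Theta u,w)|\lesssim\delta,\qquad|\psi(u,w)-\psi'(\Theta u,w)|\lesssim\sqrt k\,\delta.$$

The last two differences vanish outside a set of measure $\lesssim n$. Since $\sqrt{g(u)}$ is the norm of $(\psi,\kappa)$ in $L_2(dw/w^2)$, we get
$$\int_U\big(\sqrt{g(u)}-\sqrt{g'(\Theta u)}\big)^2du\lesssim nk\delta^2.$$
Because $\int g'\lesssim n$, the same bound holds with $\tilde g(u)=g'(\Theta u)\dot\Theta(u)$ in place of $g'(\Theta u)$.

Let $\gamma$ be the standard Gaussian density. The sampled times, together with their noisy points, form a Poisson process on $U\times\mathbb R^d$ with intensity $\alpha(u,y)=\Lambda g(u)\gamma(y-z(u))$. Pulling back the process of $\tau'$ by $\Theta$ gives the intensity $\tilde\alpha(u,y)=\Lambda\tilde g(u)\gamma(y-z'(\Theta u))$. The estimates above and Proposition 8(b) yield
$$\|\sqrt\alpha-\sqrt{\tilde\alpha}\|_2^2\lesssim nk\delta^2.$$

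Since $\Theta$ is increasing, both outputs arise from these processes by the same operation: sort by time, forget the times, and attach the two noisy endpoints. The endpoints add $\lesssim\delta^2$ to the squared Hellinger distance. Proposition 8 completes the proof. ∎

## 3.3 An Embedding for All Scales

Let $q_\tau^{t,k}$ be the density of $tY$ when Algorithm 1 is run on $\tau/t$. Summing over all scales $t$ would give an infinite Lipschitz constant. We therefore switch a pair $(t,k)$ on only if about $k$ of the errors $\rho_j(\tau)$ are near $t$. The active values of $k$ then sum to $\lesssim n$. Distances that fall between the active scales are recorded by linear coordinates.

Below, $t$ ranges over $\{2^i:i\in\mathbb Z\}$, and $k$ over the powers of two in $[8,8n]$. With the absolute constant $C_0\ge1$ of Lemma 19, put
$$K=10^5,\qquad\varepsilon=\frac1{100\,C_0A\sqrt d},\qquad B=15H+\frac{2K}\varepsilon.$$

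**Switches.** Let $\xi_k$ equal $1$ on $[\eta_k,B]$, vanish outside $(\eta_k/2,2B)$, and be affine on the two remaining intervals. Let $\chi_{t,k}(\tau)$ be the $(k/8)$-th largest of the numbers $\xi_k(\rho_j(\tau)/t)$, or $0$ if there are fewer numbers. This function is $(2000k/t)$-Lipschitz.

**Coordinates.** A *$t$-reference* for a vertex sequence $y$ is a curve $\sigma$ with $j$ rational vertices, $3\le j\le n$, such that
$$d_F(\sigma,y)<3At\qquad\text{and}\qquad\rho_{j-1}(\sigma)>KAt/4.$$
If $y$ has a reference, take the first one in a fixed enumeration. Let $\Psi_{t,y}\colon\Delta_n^d\to\mathbb R^{2dn}$ be the map that Lemma 19 provides for it, with $R=KAt/4$. Otherwise let $\Psi_{t,y}=0$. This choice is measurable in $y$, and every coordinate of $\Psi_{t,y}$ is 1-Lipschitz.

**The map.** The Gaussian kernel is positive definite. So there is a map $\Gamma$ from $\mathbb R^{2dn}$ into a Hilbert space with $\langle\Gamma(a),\Gamma(b)\rangle=e^{-|a-b|^2}$. Define a unit vector in the corresponding vector-valued $L_2$ space by
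$$v_{t,k}(\tau)\colon\ y\mapsto\sqrt{q_\tau^{t,k}(y)}\;\Gamma\big(\Psi_{t,y}(\tau)/t\big).$$
Put $\phi_{t,k}=t\,\chi_{t,k}\,v_{t,k}$, and form the orthogonal sum
$$\Phi(\tau)=\Big(\tau(0),\ \tau(1),\ (\rho_j(\tau))_j,\ (\phi_{t,k}(\tau))_{t,k}\Big).$$
For each $\tau$, only finitely many components are non-zero.

### 3.3.1 Distortion Analysis

**Theorem 17.** *All $\tau,\tau'\in\Delta_m^d$ with $d_F(\tau,\tau')=\delta>0$ satisfy $\delta\lesssim\|\Phi(\tau)-\Phi(\tau')\|\lesssim n\delta$.*

*Proof.* **1. Upper bound.** The endpoints and the $\rho_j$ contribute at most $(n+1)\delta^2$ to the squared distance. For the other components, take a common parametrization and put $\tau_\lambda=(1-\lambda)\tau+\lambda\tau'\in\Delta_n^d$.

By Theorem 16, and since $\Gamma$ is $\sqrt2$-Lipschitz, the path $\lambda\mapsto v_{t,k}(\tau_\lambda)$ has speed $\lesssim\sqrt{nk}\,\delta/t$. So $\lambda\mapsto\phi_{t,k}(\tau_\lambda)$ is Lipschitz, with speed $\lesssim(k+\sqrt{nk})\delta\lesssim\sqrt{nk}\,\delta$. Its derivative vanishes almost everywhere on the set where $\chi_{t,k}(\tau_\lambda)=0$.

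If $\chi_{t,k}(\tau_\lambda)>0$, then
$$k\le8N_{\tau_\lambda}\big(t/(16000n),\,2Bt\big).$$
Each index $j$ is counted on the right for $O(\log(nB))$ values of $t$. Hence, for every $\lambda$, the sum of $k$ over all active pairs $(t,k)$ is $\lesssim n$. Therefore
$$\sum_{t,k}\|\phi_{t,k}(\tau)-\phi_{t,k}(\tau')\|^2\le\int_0^1\sum_{t,k}\Big\|\frac{d}{d\lambda}\phi_{t,k}(\tau_\lambda)\Big\|^2d\lambda\lesssim n^2\delta^2.$$

**2. Lower bound when some $\rho_j(\tau)$ lies in $[\varepsilon\delta,K\delta]$.** Choose $t\in(\varepsilon\delta/2,\varepsilon\delta]$. Then $\rho_j(\tau)\in[t,Bt]$, so Lemma 18 provides a value of $k$. Each of the two samples is within $At$ of its curve with probability at least $0.99$. Since $2At<\delta$, these two sets of outputs are disjoint. By the Cauchy–Schwarz inequality,
$$\langle v_{t,k}(\tau),v_{t,k}(\tau')\rangle\le\int\sqrt{q_\tau^{t,k}q_{\tau'}^{t,k}}\le0.2.$$
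Lemma 18 gives $\|\Phi(\tau)-\Phi(\tau')\|^2\ge0.8t^2\gtrsim\delta^2$.

**3. Lower bound otherwise.** Let $j$ be the least index with $\rho_j(\tau)<\varepsilon\delta$. If $\rho_j(\tau')>2\varepsilon\delta$, the component $\rho_j$ proves the claim. So assume there are $\sigma,\sigma'\in\Delta_j^d$ within $2\varepsilon\delta$ of $\tau,\tau'$, respectively. Then $d_F(\sigma,\sigma')\ge\delta/2$.

If $j=2$, these curves are segments, and their distance is attained at an endpoint. The corresponding endpoints of $\tau$ and $\tau'$ are at least $\delta/4$ apart.

If $j\ge3$, then $\rho_{j-1}(\tau)>K\delta$. Choose $t$ with $KAt/2<\rho_{j-1}(\tau)\le KAt$. Then $\delta<At$ and $\rho_{j-1}(\tau)\in[t,Bt]$. Take $k$ from Lemma 18.

Let $d_F(y,\tau)\le At$. The curve $\sigma$ satisfies both inequalities required of a reference for $y$, and so does a small rational perturbation of it. Let $\sigma_y$ be the chosen reference. It is within $6At$ of both $\sigma$ and $\sigma'$. It has exactly $j$ vertices, because neither $\sigma$ nor $\sigma_y$ is within $KAt/4$ of a curve with fewer vertices than itself.

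Since $6At\le(KAt/4)/4000$, Lemma 19 applies to $\sigma$ and $\sigma'$. Some coordinate of $\Psi_{t,y}$ therefore differs between $\tau$ and $\tau'$ by at least
$$\frac\delta{2C_0\sqrt d}-4\varepsilon\delta\ge\frac\delta{4C_0\sqrt d}.$$
Such $y$ have probability at least $0.99$ under $q_\tau^{t,k}$. Using $\sqrt{qq'}\le(q+q')/2$ and $\delta<At$, we obtain
$$1-\langle v_{t,k}(\tau),v_{t,k}(\tau')\rangle\ge\frac{0.99}2\Big(1-e^{-\delta^2/(16C_0^2dt^2)}\Big)\gtrsim\frac{\delta^2}{t^2}.$$
Lemma 18 completes the proof. ∎

**The deferred lemmas.**

**Lemma 18.** *Suppose some $\rho_j(\tau)$ lies in $[t,Bt]$. Then there is a $k$ such that Theorem 14 applies to both $\tau/t$ and $\tau'/t$, and*
$$\|\phi_{t,k}(\tau)-\phi_{t,k}(\tau')\|^2\ge t^2\big(1-\langle v_{t,k}(\tau),v_{t,k}(\tau')\rangle\big).$$

*Proof.* Take the least $k$ such that $N(\eta_kt,Bt)+3\le k$ holds for both curves. It exists because these counts are less than $n$. Theorem 14 applies because $B\ge15H$.

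If $k=8$, the hypothesis gives $\chi_{t,k}(\tau)=1$. If $k>8$, one of the curves has $N(\eta_{k/2}t,Bt)>k/2-3\ge k/8$, and its switch equals $1$. Finally, unit vectors $v,v'$ with inner product $a\in[0,1]$ satisfy $\|v-\chi v'\|^2\ge1-a^2\ge1-a$ for every real $\chi$. ∎

**Lemma 19.** *Let $\sigma$ have $j$ vertices, $3\le j\le n$, and let $\rho_{j-1}(\sigma)\ge R>0$. There is a map $\Psi\colon\Delta_n^d\to\mathbb R^{2dn}$ with 1-Lipschitz coordinates such that all $\sigma',\sigma''\in\Delta_j^d$ within $R/4000$ of $\sigma$ satisfy*
$$\|\Psi(\sigma')-\Psi(\sigma'')\|_\infty\ge\frac{d_F(\sigma',\sigma'')}{C_0\sqrt d}.$$

*Proof.* Let $\sigma$ have vertices $p_1,\dots,p_j$, and write $p_{i+1}-p_i=\ell_iu_i$ with unit vectors $u_i$. For an inner vertex put $\theta_i=|u_i-u_{i-1}|$. Deleting $p_i$ moves the curve by at most the distance from $p_i$ to $\overline{p_{i-1}p_{i+1}}$. So Proposition 5(c) gives
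$$\theta_i\min(\ell_{i-1},\ell_i)\ge R.\tag{III}$$
Let $P_i$ be the projection orthogonal to $u_i$. Define $\|v\|_i=|P_iv|+\theta_i|v|$ for inner $i$, and $\|v\|_i=|v|$ for $i\in\{1,j\}$.

Let $\sigma'$ have vertices $p_i+v_i$, and suppose $d_F(\sigma,\sigma')\le R/1000$. We claim that
$$\tfrac12d_F(\sigma,\sigma')\le\max_i\|v_i\|_i\le13\,d_F(\sigma,\sigma').\tag{IV}$$

For the right inequality, take any $\delta>0$ with $d_F(\sigma,\sigma')\le\delta\le R/1000$. Consider the piece of $\sigma$ within arc length $5\delta/\theta_i$ of an inner vertex $p_i$. These $j-2$ pieces are disjoint by (III), and each has bend $5\delta/2$. So each is matched to a piece of $\sigma'$ with a vertex in its interior.

As $\sigma'$ has only $j-2$ inner vertices, its $i$-th vertex is matched into the piece around $p_i$. Hence there is $\lambda_i$ with $|\lambda_i|\le5\delta/\theta_i$ such that $v_i$ is within $\delta$ of one of $\lambda_iu_{i-1}$ and $\lambda_iu_i$. It is then within $6\delta$ of both. This gives $\|v_i\|_i\le13\delta$. At the ends, $|v_i|\le\delta$. The same description shows that the edge directions of $\sigma'$ satisfy
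$$|u_i'-u_i|\le48\delta/\ell_i.\tag{V}$$

For the left inequality, put $\nu=\max_i\|v_i\|_i$. Now let $\lambda_i=\langle v_i,u_i\rangle$ for inner $i$, and $\lambda_1=\lambda_j=0$. By (III) and the right inequality, $|\lambda_i|$ is less than half the length of either adjacent edge.

Parametrize $\sigma$ by arc length, with $p_i$ at time $a_i$. Let $\sigma'$ reach its $i$-th vertex at time $a_i+\lambda_i$ and move affinely in between. On $[a_i+\lambda_i,a_{i+1}+\lambda_{i+1}]$, compare both curves with $a\mapsto p_i+(a-a_i)u_i$.

- The curve $\sigma$ agrees with this map on $[a_i,a_{i+1}]$. Beyond an inner vertex $p_l$, $l\in\{i,i+1\}$, it deviates by at most $\theta_l|\lambda_l|\le\nu$.
- The curve $\sigma'$ deviates by at most $\|v_i\|_i$ and $\|v_{i+1}\|_{i+1}$ at the two ends, and hence by at most $\nu$ throughout.

This proves (IV).

Now let $\sigma',\sigma''$ be within $R/4000$ of $\sigma$. Since $\rho_{j-1}(\sigma')\ge R/2$, we may apply (IV) with $\sigma'$ as the base curve. By (III) and (V), both edge directions at the $i$-th vertex of $\sigma'$ differ from those of $\sigma$ by at most $\theta_i/10$. So the norms defined by $\sigma'$ and by $\sigma$ agree within a factor $2$. Thus $d_F(\sigma',\sigma'')$ and $\max_i\|p_i'-p_i''\|_i$ agree within an absolute constant factor.

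As coordinates of $\sigma'$, take the entries of $p_1'$, of $p_j'$, and of $P_ip_i'$ and $\theta_ip_i'$ for inner $i$. Divide them by an absolute constant to make them 1-Lipschitz. A real 1-Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend each coordinate to $\Delta_n^d$ and pad with zeros. ∎

### 3.3.2 Removing the Dependence on the Dimension

*Proof of Theorem 1.* Let $S$ be a $d'\times d$ matrix with independent $N(0,1/d')$ entries, where $d'=\lceil C\log m\rceil$. For fixed $\tau,\tau'$, the differences between a point of $\tau$ and a point of $\tau'$ lie in at most $m^2$ subspaces of dimension at most $4$, as in [14]. On each subspace, the singular values of $S$ lie within $(2+x)/\sqrt{d'}$ of $1$ with probability at least $1-2e^{-x^2/2}$ [8].

A union bound gives $d_F(S\tau,S\tau')\ge\frac12d_F(\tau,\tau')$ with probability at least $1/2$. Integrating the tail gives $\mathbb E\,d_F(S\tau,S\tau')^2\le C\,d_F(\tau,\tau')^2$.

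Let $\Phi$ be the map of Theorem 17 in dimension $d'$. Send $\tau$ to the square-integrable function $S\mapsto\Phi(S\tau)$. These functions lie in a separable Hilbert space, and the distortion is at most $Cn(d'\log n)^C=m\log^{O(1)}m$. ∎

## 3.4 Hashing and Sketching

*Proof of Theorem 3.* (a) Compose Theorem 1 with the hash of Datar, Immorlica, Indyk and Mirrokni [7]: take a Gaussian projection and round it to a randomly shifted grid of width $w$. Points at distance $x$ collide with a probability that decreases from $1$ to $0$ as $x/w$ grows. At the cost of a constant factor, we obtain $p_1=0.9$ and $p_2=0.1$. Mapping each hash value to three random bits gives the sketch.

(b) By scaling, assume $r=1$. Let $G(\tau)$ be the random unit vector indexed by $h_1(\tau)$. Let $F(\sigma)$ be the random indicator vector of those values that are accepted together with $h_2(\sigma)$. Both are bounded maps into a Hilbert space of random vectors, and the acceptance probability is $\langle G(\tau),F(\sigma)\rangle$.

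Apply these maps to the curves $\tau_a^L$ and pass to the ultrapower. If the factor were less than $m-3$, the left side of (I) would be at least $p_1$ and the right side at most $p_2$. ∎

Long edges are essential for this lower bound, as the last proposition shows.

**Proposition 20.** *Let $L\ge2$. For the curves in $\Delta_m^d$ whose edges have length at most $Lr$, there is a hashing scheme at radius $r$ with factor $\lesssim\sqrt{m\log L}$.*

*Proof.* Take $k=\lceil\ln(mL)\rceil$. Applying Theorem 16 along the paths $\tau_\lambda$ shows that $\tau\mapsto\sqrt{q_\tau^{t,k}}$ has Lipschitz constant $\lesssim\sqrt{nk}/t$. Choose $t$ with $r\le t\lesssim r\sqrt{nk}$ such that curves within distance $r$ have images within a small absolute constant.

The curves $\tau/t$ have length at most $e^k$, so Theorem 14 applies. As in step 2 of Theorem 17, curves more than $2At$ apart have images at least $\sqrt{1.6}$ apart. Now hash as in Theorem 3(a). ∎

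# 4 Discussion

Curves can be transformed into points with an error that depends only on their complexity. In every dimension $d\ge2$, the best error lies between $m-3$ and $m\log^{O(1)}m$. This holds for embeddings into $\ell_2$ and $L_1$, for hashing, and for sketching. We have not tried to optimize the logarithmic factor, and we do not know whether it is needed.

The lower bound uses only monotone planar curves, on which backtracking plays no role. The difficulty is that a corner can slide arbitrarily far along a long edge at small cost. The argument therefore says nothing about curves on the line or about the discrete distance.

The lower bound is also asymptotic in the number of curves and in their lengths. Bourgain's theorem and Proposition 20 show that both must be very large before the linear factor appears. It remains open how the best factor grows with the edge length $L$. The task resembles the private selection of an interior point, whose complexity is governed by the iterated logarithm [6], so the dependence may be much weaker than $\sqrt{\log L}$.

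Finally, our embedding selects reference curves and Lipschitz extensions without regard to their cost. An efficiently computable version would make it usable for clustering large sets of curves.

# Bibliography

1. H. Alt, M. Godau. Computing the Fréchet distance between two polygonal curves. *Int. J. Comput. Geom. Appl.* 5, 1995.
2. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
3. J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.
4. M. Brokate, J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.
5. J. Conradi, A. Driemel, B. Kolbe. $(1+\varepsilon)$-ANN data structure for curves via subspaces of bounded doubling dimension. arXiv:2307.08521.
6. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
7. M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.
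8. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 2001.
9. A. Driemel, S. Har-Peled. Jaywalking your dog: computing the Fréchet distance with shortcuts. arXiv:1107.1720.
10. A. Driemel, A. Krivošija. Probabilistic embeddings of the Fréchet distance. arXiv:1808.01983.
11. A. Driemel, A. Krivošija, C. Sohler. Clustering time series under the Fréchet distance. SODA 2016. arXiv:1512.04349.
12. A. Driemel, I. Psarros. ANN for time series under the Fréchet distance. arXiv:2008.09406.
13. A. Driemel, F. Silvestri. Locality-sensitive hashing of curves. SoCG 2017. arXiv:1703.04040.
14. M. Ebbens, J. Lu, A. Munteanu. Dimension reduction for curves: simplified and generalized. arXiv:2607.03112.
15. P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
16. N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Q. J. Math.* 58, 2007.
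17. I. Psarros, D. Rohde. Random projections for curves in high dimensions. arXiv:2207.07442.
18. D. Rohde. *Coresets for $(k,l)$-Clustering under the Fréchet Distance*. Master's thesis, TU Dortmund, 2018. arXiv:1901.01870.
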